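# Ring-LPN limits the non-iterative decomposition of tensors with one or three Toeplitz factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comon, Sørensen and Tsigaridas decompose tensors with Toeplitz factor matrices by linear algebra alone, when the number $R$ of rank-1 terms is below one of the dimensions. We bound how far this can be improved, assuming the hardness of Ring-LPN with sparse noise over large prime fields. Consider $n\times n\times K$ tensors, $n\le K\le n^2$, in which either the third factor or all three factors are Toeplitz. Let $n$ be large and $n^{1+\varepsilon}\sqrt K\le R\le nK/3$. Then an exact algorithm using polynomially many arithmetic operations and sign tests, and a bounded number of roots of polynomials of polynomial degree, succeeds only on a set of factors of measure zero. For $K=n^2$, this matches the range of their algorithm up to a factor $O(n^\varepsilon)$. For $K=n$ the bound is $n^{3/2+\varepsilon}$, and it also holds for the identification of a FIR filter from third order cumulants.

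## 1 Motivation

Structure in the factor matrices can turn a tensor decomposition into a problem of linear algebra. Following an algorithm for banded triangular Toeplitz factors [2], Comon, Sørensen and Tsigaridas [1] proposed a general method, consisting of a linear system followed by rank-1 factorizations. For one $K\times R$ Toeplitz or Hankel factor, their counting condition reads $R\le K-2$. Later works treat banded and other structured factors [3, 4], and reach underdetermined mixtures when several factors are block-Hankel [5].

However, an $n\times n\times K$ tensor with one or three Toeplitz factors provides more equations than unknowns until $R$ is of order $nK$. One may therefore hope that a better non-iterative algorithm gains a factor of order $n$.

The lower bounds known to us do not exclude this. NP-hardness [6] concerns worst cases. The barriers in [7, 8] concern particular families of flattenings, and the bound in [9] concerns low-degree estimators of random factors. Moreover, these results are about unstructured factors, and structure can change the answer (Section 6.2).

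We show that, under the Ring-LPN hypothesis, exact algorithms of polynomial cost in the sense of Definition 3 fail almost everywhere for $n^{1+\varepsilon}\sqrt K\le R\le nK/3$ (Proposition 10). For $n\times n\times n^2$ tensors, the exponent reached in [1] is thus the best possible in that class, as long as the problem is overdetermined in this way.

The proof constructs structured tensors that look random, and borrows three ideas.

- Pseudorandomness excludes efficient tests. This is the principle of natural proofs [10] and of their algebraic version [11, 12].
- Noisy linear equations were used to build pseudorandom matrices with hidden structure in [13, 14].
- Lemma 8 adapts Behrend's spheres [15], in the spirit of the induced matchings of [16] and their ordered variant [17].

What we add is a way to pack many Ring-LPN samples into short Toeplitz factors. The samples interfere with each other, but the interference is made triangular, and is then harmless.

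## 2 Notation

Vectors, matrices and tensors are written $\mathbf a$, $\mathbf A$ and $\boldsymbol T$. Indices start at 0, and $\mathbf 1_x$ is the vector or sequence with a single 1 in position $x$. The Khatri-Rao product is denoted by $\odot$. Tensors have dimensions $n\times n\times K$, with $3\le n\le K\le n^2$.

Reversing the order of the columns in all factors leaves a tensor unchanged, and exchanges Toeplitz and Hankel matrices. We use Hankel indexing throughout. The length $R$ of a structured decomposition may exceed the rank of the tensor.

The *size* of a polynomial with integer coefficients is the least number of operations $+,-,\times$ needed to compute it from the variables and the constant 1. By induction, a polynomial of size $s$ has degree at most $2^s$, and the absolute values of its coefficients sum to at most $2^{2^s}$. The coefficients of the characteristic polynomial of an $m\times m$ matrix have size $m^{O(1)}$ in its entries [19].

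## 3 Structured models and finite algorithms

**Definition 1** *We consider three models $\boldsymbol T=f(\boldsymbol\theta)$, where $\boldsymbol\theta$ collects the free parameters.*

*(T1) One Toeplitz factor:* $\;T_{ijk}=\sum_{r=0}^{R-1}A_{ir}B_{jr}\,c_{k+r}$.

*(T3) Three Toeplitz factors:* $\;T_{ijk}=\sum_{r=0}^{R-1}a_{i+r}\,b_{j+r}\,c_{k+r}$.

*(S) Cumulants of a FIR filter:* $\;T_{ijk}=\sum_{r\in\mathbb Z}a_{i+r}\,a_{j+r}\,a_{k+r}$, *where $K=n$ and $a$ is supported in $[0,R)$.*

In model (T3) the sum telescopes along diagonals:

$$T_{i+1,j+1,k+1}-T_{ijk}=a_{i+R}\,b_{j+R}\,c_{k+R}-a_i\,b_j\,c_k. \tag{1}$$

This yields simple relations for every $R$, but they only involve the two ends of the sequences. The next definition sets these relations aside.

**Definition 2** *Let $\mathcal Y$ be the space of all tensors in model (T1), of the tensors with $Y_{i+1,j+1,k+1}=Y_{ijk}$ in model (T3), and of the symmetric such tensors in model (S). Let $\mathcal V$ and $\mathcal D$ be the Zariski closures, over $\mathbb C$, of $\{f(\boldsymbol\theta)\}$ and of $\{f(\boldsymbol\theta)+\boldsymbol Y:\boldsymbol Y\in\mathcal Y\}$. An* equation *of the model is an integer polynomial $P(\boldsymbol T)$ that vanishes on $\mathcal V$ but not identically on $\mathcal D$.*

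Both varieties are irreducible, and $\mathcal D=\mathcal Y$ in models (T1) and (S). The space $\mathcal Y$ is defined by equalities between entries, so it makes sense over any field. The dimensions are as follows.

| Model | Number of parameters | $\dim\mathcal Y$ |
|---|---|---|
| (T1) | $(2n+1)R+K-1$ | $n^2K$ |
| (T3) | $3R+2n+K-3$ | $(2n-1)K+(n-1)^2$ |
| (S) | $R$ | $n(n+1)/2$ |

If $R\le nK/3$, the first number is smaller than the second in each row. Then $\mathcal V\ne\mathcal D$, and equations exist.

**Definition 3** *A* finite algorithm *starts from the entries of a real tensor $\boldsymbol T$ and the constant 1. Each step is an operation $+,-,\times,/$, a sign test on which the algorithm may branch, or a* root step. *A root step selects, by any rule, a real root of a monic polynomial of degree at least 2 whose coefficients have been computed.*

*The* cost *of a run is its number of steps multiplied by the product of the degrees of its root steps. The run* succeeds *if it outputs some $\hat{\boldsymbol\theta}$ with $f(\hat{\boldsymbol\theta})=\boldsymbol T$. The algorithm may depend arbitrarily on $(n,K,R)$.*

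Gaussian elimination solves linear systems, finds ranges and kernels, and factors rank-1 matrices, all without root steps. On exact data, this is all that the method of [1] requires from its SVDs. The best rank-1 approximation of an arbitrary matrix takes one root step, so a bounded number of those also has polynomial cost. By real quantifier elimination, a finite algorithm that succeeds on every $f(\boldsymbol\theta)$ always exists, and only its cost is in question.

**Lemma 4** *Let $R\le nK/3$. Suppose that a finite algorithm succeeds on $f(\boldsymbol\theta)$ at cost at most $S$, for all $\boldsymbol\theta$ in a set that is not of measure zero. Then the model has an equation of size $(nS)^{O(1)}$.*

*Proof.* There are finitely many sequences of instructions of cost at most $S$. Hence one of them, with its tests removed and with suitable choices of roots, succeeds on a set $\Theta$ that is not of measure zero. Append to it the computation of the $L=n^2K$ entries of $f(\hat{\boldsymbol\theta})-\boldsymbol T$.

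Represent every quantity by a numerator and a denominator. If $z$ is a root of $z^d+\sum_{i<d}(U_i/V_i)z^i$ and $V=\prod_iV_i$, then $w=Vz$ is a root of

$$w^d+\sum_{i<d}U_i\,(V/V_i)\,V^{d-1-i}\,w^i,$$

whose coefficients require no division. All numerators and denominators thus lie in a ring $\mathcal A$ obtained from $\mathbb Z[\boldsymbol T]$ by successively adjoining formal roots of monic polynomials, of degrees $d_1,d_2,\dots$. This ring is free over $\mathbb Z[\boldsymbol T]$, of rank $\Delta=\prod d_i\le S$. An operation in $\mathcal A$ takes $\prod O(d_i^2)=\Delta^{O(1)}$ operations in $\mathbb Z[\boldsymbol T]$.

Let $\Pi\in\mathcal A$ be the product of all denominators, and let $E_0,\dots,E_{L-1}$ be the numerators of the entries of $f(\hat{\boldsymbol\theta})-\boldsymbol T$.

Above a complex tensor $\boldsymbol T$ there are $\Delta$ choices of roots, counted with multiplicity. The values of $\xi\in\mathcal A$ at these choices are the eigenvalues of the matrix of multiplication by $\xi$. Let $\nu_{\boldsymbol T}(\xi)$ be the number of nonzero ones, and put $\rho=\max_{\boldsymbol T\in\mathcal D}\nu_{\boldsymbol T}(\Pi)$. This maximum is attained on a nonempty Zariski open subset of $\mathcal D$, hence at some $\boldsymbol T^*\notin\mathcal V$.

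At each choice of roots above $\boldsymbol T^*$ with $\Pi\neq0$, some $E_l$ is nonzero, since $\boldsymbol T^*$ has no decomposition. So there is an integer $1\le\tau\le\Delta L$ such that $E=\sum_l\tau^lE_l$ is nonzero at all these choices. Thus $\nu_{\boldsymbol T^*}(\Pi E)=\rho$.

On the other hand, if $\boldsymbol T=f(\boldsymbol\theta)$ with $\boldsymbol\theta\in\Theta$, the successful run has $\Pi\ne0$ and $E=0$. Hence $\nu_{\boldsymbol T}(\Pi E)<\nu_{\boldsymbol T}(\Pi)\le\rho$.

Let $P(\boldsymbol T)$ be the $\rho$th elementary symmetric function of the eigenvalues of multiplication by $\Pi E$. Up to sign it is a coefficient of a characteristic polynomial, so it has size $(nS)^{O(1)}$. We have $P(\boldsymbol T^*)\neq0$. Finally, $P\circ f$ vanishes on $\Theta$, hence identically. ∎

We now state the hardness assumption. For a prime $p$ and a power of two $N$, identify $\mathbb F_p[X]/(X^N+1)$ with $\mathbb F_p^N$. A *spike* is a vector $w\mathbf 1_x$, with independent uniform *position* $x\in[0,N)$ and *amplitude* $w\in\mathbb F_p\setminus\{0\}$. A *Ring-LPN sample of weight $t$* is a pair $(g,\,ge+e')$, where $g$ is uniform and $e,e'$ are sums of $t$ spikes each, all drawn independently. The *advantage* of a test between two distributions is the absolute difference of its acceptance probabilities.

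**Hypothesis 5 (Ring-LPN)** *Let $0<\gamma<1$, and let $p=p(N)$ be primes with $N\le\log_2p\le N^{O(1)}$. Then Boolean circuits of size $N^{O(1)}$ have advantage $N^{-\omega(1)}$ between a Ring-LPN sample of weight $\lceil N^\gamma\rceil$ and a uniform pair.*

This is an asymptotic form of the assumption of [18], where attacks are discussed. The attacks known to us take time exponential in the weight. Our primes are larger than those used in practice, because equations may have exponential degree.

## 4 Pseudorandom tensors with Toeplitz factors

The results of this section are unconditional. We work over $\mathbb F_p$ with $p>3$, and $N$ is the power of two with $2K\le N<4K$. We first show that short decompositions can be concatenated.

**Definition 6** *In model (T1), a* block *is a tensor with entries $\sum_{x=0}^{N-1}a_i(x)\,b_j(x)\,c_{k+x}$, where $\mathbf a(x),\mathbf b(x)$ are arbitrary vectors and $c$ is supported in $[0,2N)$. In model (T3), it is a tensor with entries $\sum_{r\in\mathbb Z}a_{i+r}b_{j+r}c_{k+r}$, where $a,b,c$ are supported in $[-n,2N)$. In model (S), it is a block of the latter form with $a=b=c$.*

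**Lemma 7** *Let $R\ge3N(M+1)$. For every $\boldsymbol\theta$ there is $\boldsymbol T^0\in f(\boldsymbol\theta)+\mathcal Y$ such that $\boldsymbol T^0+\boldsymbol Y$ is in the image of $f$ whenever $\boldsymbol Y$ is a sum of at most $M$ blocks.*

*Proof.* In model (T1), take $\boldsymbol T^0=0$. For the $\ell$th block, $1\le\ell\le M$, put $\mathbf a(x)$ and $\mathbf b(x)$ in column $3N\ell+x$ of $\mathbf A$ and $\mathbf B$, and shift its sequence $c$ by $3N\ell$. Set all other parameters to zero.

In model (T3), obtain $\boldsymbol\theta^0$ from $\boldsymbol\theta$ by setting to zero the entries of $a,b,c$ with index in $[K,R)$. Put $\boldsymbol T^0=f(\boldsymbol\theta^0)$. By (1), $\boldsymbol T^0-f(\boldsymbol\theta)\in\mathcal Y$.

Now insert the sequences of the $\ell$th block, shifted by $3N\ell$. The inserted supports are at distance at least $K$ from each other and from the retained entries. The three indices in a monomial $a_{i+r}b_{j+r}c_{k+r}$ differ by less than $K$, so no mixed monomial appears. Every nonzero monomial of a shifted block has $0\le r<R$. The resulting tensor is therefore $\boldsymbol T^0+\boldsymbol Y$.

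In model (S), take $\boldsymbol T^0=0$ and insert the blocks in the same way. ∎

A rank-1 matrix with nonzero entries in cells $(\alpha,\beta)$ and $(\alpha',\beta')$ also has one in the mixed cell $(\alpha,\beta')$. The next lemma controls where mixed cells fall.

Let $q,D\ge1$ be integers and $Q=q^D$. For $z\in\mathbb Z$, let $\mathbf d(z)\in[0,q)^D$ be the vector of base-$q$ digits of $z\bmod Q$, and put $\lambda(z)=\|\mathbf d(z)\|^2$. The *level* of a cell $(\alpha,\beta)\in\mathbb Z^2$ is $\lambda(\beta-\alpha)$.

**Lemma 8** *The cells of $\mathbb Z^2$ can be given at most*

$$\Lambda=Dq^2\,\big(4q(1+\ln q)\big)^D$$

*labels, so that any two cells $(\alpha,\beta)$ and $(\alpha',\beta')$ with the same label satisfy:*

*(i) $\beta-\alpha\equiv\beta'-\alpha'\pmod Q$;*

*(ii) if $\alpha\not\equiv\alpha'\pmod Q$, then $\lambda(\beta'-\alpha)>\lambda(\beta-\alpha)$.*

*Proof.* Put $\boldsymbol\delta=\mathbf d(\beta-\alpha)$ and $m_l=\min(\delta_l+1,\,q-\delta_l)$. The label of $(\alpha,\beta)$ consists of

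$$\boldsymbol\delta,\qquad\big(\lfloor d_l(\alpha)/m_l\rfloor\big)_{0\le l<D},\qquad\langle\boldsymbol\delta,\mathbf d(\alpha)\rangle .$$

For each $l$, the first two items together take at most $\sum_{\delta_l}\lceil q/m_l\rceil\le4q(1+\ln q)$ values. The third takes at most $Dq^2$ values. This gives the count, and (i) is clear.

For two cells with the same label, let $\boldsymbol\eta=\mathbf d(\alpha')-\mathbf d(\alpha)$. Then $|\eta_l|<m_l$, so $0\le\delta_l+\eta_l<q$. Since $\beta'-\alpha=(\beta'-\alpha')+(\alpha'-\alpha)$, it follows that $\mathbf d(\beta'-\alpha)=\boldsymbol\delta+\boldsymbol\eta$. We also have $\langle\boldsymbol\delta,\boldsymbol\eta\rangle=0$. Hence $\lambda(\beta'-\alpha)=\|\boldsymbol\delta\|^2+\|\boldsymbol\eta\|^2$, which proves (ii). ∎

**Proposition 9** *Let $Q\ge n/\sqrt K$ and $1\le t\le N$, with $Q,D\le n^{O(1)}$. In each of the three models there is a random tensor $\boldsymbol Y\in\mathcal Y$ with the following properties.*

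*(i) With probability at least $1-2n^2N\,2^{-30t}$, $\boldsymbol Y$ is a sum of at most $480\,t\Lambda$ blocks.*

*(ii) A circuit with advantage $\mu$ between $\boldsymbol Y$ and a uniform element of $\mathcal Y$ yields a circuit with advantage at least $\mu/n^2$ between a Ring-LPN sample of weight $t$ and a uniform pair. The size increases by $(n\log p)^{O(1)}$.*

*Proof.* We treat (T1) and (T3) together, and (S) at the end.

*Samples.* Draw $g$ uniformly. The matrix $\mathbf G$ of multiplication by $g$ is Toeplitz. If $\mathbf J$ reverses the coordinates, then $\mathbf H_1=\mathbf{GJ}$ and $\mathbf H_2=\mathbf J$ are Hankel. Write $(\mathbf H_\sigma)_{kx}=h_\sigma(k+x)$, with $h_\sigma$ supported in $[0,2N-2]$.

A *channel* $\phi$ is a pair $(i,j)\in[0,n)^2$ in model (T1), and an integer $u$ with $|u|<n$ in model (T3). Its level is $\lambda(j-i)$ or $\lambda(u)$, respectively. There are at most $n^2$ channels.

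For each channel $\phi$ and each $\sigma\in\{1,2\}$, draw $t$ spikes, and let $\mathbf e_{\phi,\sigma}$ be their sum. Reversal preserves the law of a spike, so

$$(g,\ \mathbf H_1\mathbf e_{\phi,1}+\mathbf H_2\mathbf e_{\phi,2})$$

is a Ring-LPN sample for each $\phi$.

*Colours.* A spike with position $x$ is given a cell and a zone:

| Model | Channel | Cell | Zone |
|---|---|---|---|
| (T1) | $(i,j)$ | $(i,j)$ | $x$ |
| (T3) | $u$ | $(x,\,x+u)$ | $\lfloor x/(2n)\rfloor$ |

In both cases the level of the cell is that of the channel.

The *bin* of a spike consists of $\sigma$, its zone, and its cell modulo $Q$. Number the spikes in each bin $1,2,\dots$, following an order on all spikes fixed in advance. The *colour* of a spike consists of $\sigma$, the parity of its zone, the label of its cell, and its number.

Spikes in the same bin have the same level, and so do spikes of the same colour. Consequently, the colour classes of a given level are determined by the spikes of that level alone.

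At most $\lceil2n/Q\rceil^2\le9K$ pairs (channel, position) lead to a given bin. The load of a bin is thus a sum of independent indicators with mean at most $9Kt/N\le5t$. By Chernoff's bound, it exceeds $30t$ with probability at most $(5\mathrm e/30)^{30t}\le2^{-30t}$. At most $2n^2N$ bins can be reached. Hence, with the probability stated in (i), at most $120\,t\Lambda$ colours occur.

*Blocks.* We form one block for each colour, using the value of $\sigma$ in that colour.

In model (T1), put $c=h_\sigma$, $\mathbf a(x)=\sum w\mathbf 1_i$ and $\mathbf b(x)=\sum\mathbf 1_j$, with sums over the spikes of that colour and of position $x$. Let $\mathbf z_{(i,j)}\in\mathbb F_p^N$ be the sum over all colours of $\sum_xa_i(x)b_j(x)\,\mathbf H_\sigma\mathbf 1_x$. The sum $\boldsymbol Y$ of the blocks has entries

$$Y_{ijk}=z_{(i,j)}(k).$$

In model (T3), put $c_s=h_\sigma(s+n)$, $a=\sum w\mathbf 1_x$ and $b=\sum\mathbf 1_{x+u}$, with sums over the spikes of that colour. These sequences are supported in $[-n,2N)$. Let $\mathbf z_u\in\mathbb F_p^N$ be the sum over all colours of $\sum_xa_xb_{x+u}\,\mathbf H_\sigma\mathbf 1_x$. Substituting $x=i+r$ in Definition 6 shows that the sum of the blocks has entries

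$$Y_{ijk}=z_{j-i}(k-i+n),$$

where $0<k-i+n<N$.

In both models, $\boldsymbol Y$ is the image of the family $(\mathbf z_\phi)$ under a fixed linear map onto $\mathcal Y$. This map sends a uniform family to a uniform element of $\mathcal Y$.

*The interference is triangular.* Expand the products that define $\mathbf z_\phi$. Consider an ordered pair of spikes of the same colour, with cells $(\alpha,\beta)$ and $(\alpha',\beta')$. In model (T1), the pair contributes only if the positions agree, and then to channel $(\alpha,\beta')$. In model (T3), it contributes to channel $\beta'-\alpha$, and only if $|\beta'-\alpha|<n$. The pairs formed by a spike with itself give $\mathbf H_1\mathbf e_{\phi,1}+\mathbf H_2\mathbf e_{\phi,2}$ in channel $\phi$.

Two distinct spikes of the same colour have the same number, so they lie in different bins. There are two cases.

- *Their zones differ.* In model (T1) the pair contributes nothing. In model (T3) the zones have the same parity, so $|\alpha'-\alpha|>2n$. Then $|\beta'-\alpha|>n$, and again the pair contributes nothing.
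- *Their zones agree.* Then their cells differ modulo $Q$, and Lemma 8(i) gives $\alpha\not\equiv\alpha'$. By Lemma 8(ii), the pair can only contribute to a channel of level strictly higher than its own.

It follows that

$$\mathbf z_\phi=\mathbf H_1\mathbf e_{\phi,1}+\mathbf H_2\mathbf e_{\phi,2}+\mathbf v_\phi, \tag{2}$$

where $\mathbf v_\phi$ is computed in polynomial time from $g$ and the spikes of the channels of level strictly lower than that of $\phi$.

*Proof of (ii).* Order the channels $\phi_1,\dots,\phi_m$ by nondecreasing level. Let $Z_l$ be the law of the family whose first $l$ vectors are given by (2), the others being uniform and independent. The given circuit, composed with the linear map above, has advantage $\mu$ between $Z_m$ and $Z_0$. So it has advantage at least $\mu/n^2$ between $Z_l$ and $Z_{l-1}$ for some $l$.

Given a pair $(g,\mathbf y)$, draw the spikes of $\phi_1,\dots,\phi_{l-1}$. They determine $\mathbf z_{\phi_1},\dots,\mathbf z_{\phi_{l-1}}$ and $\mathbf v_{\phi_l}$. Set $\mathbf z_{\phi_l}=\mathbf y+\mathbf v_{\phi_l}$, and draw the remaining vectors uniformly. The result has law $Z_l$ if $(g,\mathbf y)$ is a Ring-LPN sample, and law $Z_{l-1}$ if it is uniform. Fixing the auxiliary random choices by averaging gives the required circuit.

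*Model (S).* Apply the map $\boldsymbol Y\mapsto4\sum_\pi\boldsymbol Y^\pi$ to the tensor built for (T3), where $\pi$ ranges over the six permutations of the indices. Since $p>3$, this map is onto the space $\mathcal Y$ of model (S), so (ii) is preserved. It sends the block of $(a,b,c)$ to the sum of the four symmetric blocks of $\epsilon_1a+\epsilon_2b+\epsilon_3c$, where $\epsilon_i=\pm1$ and $\epsilon_1\epsilon_2\epsilon_3=1$. The number of blocks is multiplied by 4, which gives (i). ∎

## 5 Limits of non-iterative solutions

We return to real and complex tensors, and prove the main result.

**Proposition 10** *Assume Hypothesis 5, and fix $0<\varepsilon<1$ and $\kappa>0$. Let $n$ be large enough, let $n\le K\le n^2$ (with $K=n$ in model (S)), and let*

$$n^{1+\varepsilon}\sqrt K\ \le\ R\ \le\ nK/3. \tag{3}$$

*Then the following hold in each of the models (T1), (T3) and (S).*

*(i) No equation has size at most $n^\kappa$.*

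*(ii) A matrix $\mathbf M(\boldsymbol T)$ with at most $n^\kappa$ entries, each a polynomial of size at most $n^\kappa$, has the same maximal rank on $\mathcal V$ as on $\mathcal D$.*

*(iii) For every finite algorithm, the set of $\boldsymbol\theta$ such that it succeeds on $f(\boldsymbol\theta)$ at cost at most $n^\kappa$ has measure zero.*

*Proof.* If (ii) fails, a minor of $\mathbf M$ is an equation of polynomial size. If (iii) fails, Lemma 4 provides such an equation. So it suffices to prove (i) for every $\kappa$. Suppose that an equation $P$ of size at most $n^\kappa$ exists for infinitely many $n$.

Choose

$$D=\lceil4/\varepsilon\rceil,\qquad q=\big\lceil(n/\sqrt K)^{1/D}\big\rceil,\qquad t=\lceil N^{\varepsilon/4}\rceil,\qquad M=\lfloor480\,t\Lambda\rfloor .$$

Then $n/\sqrt K\le Q\le2^Dn/\sqrt K$. Also $q^2\le4n^{1/D}$ because $K\ge n$, and $t=O(n^{\varepsilon/2})$ because $N<4n^2$. Therefore

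$$3N(M+1)=O\big(n^{1+3\varepsilon/4}\sqrt K\,\log^Dn\big),$$

which is at most $R$ for large $n$. Thus Lemma 7 and Proposition 9 both apply.

Consider $\tilde P(\boldsymbol\theta,\boldsymbol Y)=P(f(\boldsymbol\theta)+\boldsymbol Y)$, as a polynomial in $\boldsymbol\theta$ and the free entries of $\boldsymbol Y\in\mathcal Y$. It is nonzero by Definition 2. Its size is at most some integer $s$ with $N\le s\le n^{O(1)}$.

A nonzero coefficient of $\tilde P$ has at most $2^s$ prime divisors. For large $s$, the interval $(2^{2s},2^{2s+1})$ contains more than $2^s$ primes. So it contains a prime $p$ modulo which $\tilde P$ is nonzero. Since $\deg\tilde P\le2^s<p$, we can fix $\boldsymbol\theta$ over $\mathbb F_p$ such that $\tilde P(\boldsymbol\theta,\cdot)$ is a nonzero polynomial.

Let $\boldsymbol T^0$ be given by Lemma 7 for this $\boldsymbol\theta$. Consider the test that accepts $\boldsymbol Y\in\mathcal Y$ when

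$$P(\boldsymbol T^0+\boldsymbol Y)=0\quad\text{in }\mathbb F_p .$$

It is computed by a Boolean circuit of size $n^{O(1)}$.

If $\boldsymbol Y$ is uniform, then $\boldsymbol T^0+\boldsymbol Y$ is uniform in $f(\boldsymbol\theta)+\mathcal Y$. A nonzero polynomial of degree $d$ over $\mathbb F_p$ vanishes on at most a fraction $d/p$ of the points [20]. So the test accepts with probability at most $2^{-s}$.

If $\boldsymbol Y$ is the tensor of Proposition 9, then $\boldsymbol T^0+\boldsymbol Y$ is in the image of $f$ with probability $1-o(1)$. The identity $P\circ f=0$ holds over $\mathbb Z$, hence over $\mathbb F_p$. So the test accepts with probability $1-o(1)$.

By Proposition 9(ii), we obtain circuits of size $N^{O(1)}$ with advantage at least $1/(2n^2)\ge N^{-2}$ against Ring-LPN of weight $\lceil N^{\varepsilon/4}\rceil$. This happens for infinitely many $N$, with $N\le\log_2p\le N^{O(1)}$, and contradicts Hypothesis 5. ∎

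**Remark 1** Subspace methods start from a matrix whose rank drops on structured tensors. Statement (ii) excludes such a matrix when its dimensions and entries have polynomial size, however many SVDs would follow. The same holds for a linear system of this kind that is consistent on generic tensors of $\mathcal V$ but not on those of $\mathcal D$: apply (ii) to its matrix and to its augmented matrix.

## 6 Examples and sharpness

### 6.1 One long dimension

To compare (3) with what can be achieved, we check that the algorithm of [1, Proposition 8] does succeed for Toeplitz factors.

**Lemma 11** *In models (T1) and (T3), let $R\le\min(K-2,\ n(n-1))$. Then a finite algorithm of polynomial cost, without root steps, succeeds for almost all $\boldsymbol\theta$.*

*Proof.* The $n^2\times K$ unfolding of $\boldsymbol T$ is $(\mathbf A\odot\mathbf B)\mathbf C^{\mathsf T}$. Let $a$ and $b$ be the indicator sequences of the multiples of $n$ and of $n-1$. On the rows with $j\le n-2$, column $r$ of $\mathbf A\odot\mathbf B$ is then the unit vector at $(-r\bmod n,\ -r\bmod(n-1))$. These vectors are distinct, so $\mathbf A\odot\mathbf B$ generically has full column rank in both models.

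Next take $c=\mathbf 1_R$. The range of $\mathbf C$ is spanned by $\mathbf 1_1,\dots,\mathbf 1_R$. A Hankel matrix whose columns lie in this space vanishes on rows $0$ and $R+1,\dots,K-1$, so it is a multiple of $\mathbf C$. By semicontinuity, a generic Hankel matrix $\mathbf C$ has full column rank and is determined up to scale by its range.

Thus the unfolding gives the range of $\mathbf C$, a linear system gives $\mathbf C$, and another one gives $\mathbf A\odot\mathbf B$. Factoring each column yields the columns of $\mathbf A$ and $\mathbf B$ up to scale. In model (T3), these give the ratios $a_{s+1}/a_s$ and $b_{s+1}/b_s$, and one entry of $\boldsymbol T$ fixes the remaining scalar. ∎

For $K=n^2$, the method of [1] therefore works up to $R=n(n-1)$. Under Hypothesis 5, every finite algorithm of polynomial cost fails almost everywhere for $n^{2+\varepsilon}\le R\le n^3/3$. The exponent 2 is thus sharp, with one Toeplitz factor as with three.

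### 6.2 Two Toeplitz factors

For cubic tensors, Proposition 10 excludes small equations beyond $n^{3/2+\varepsilon}$ terms. This is false with exactly two Toeplitz factors, as the classical device of spatial smoothing shows. See [5] for subspace algorithms in this setting.

Let $T_{ijk}=\sum_ra_{i+r}b_{j+r}C_{kr}$, with $K=n$, and put $m=\lceil n/2\rceil$. Form the matrix with entries $T_{i+s,j+s,k}$, with rows $(i,j)\in[0,m)^2$ and columns $(s,k)\in[0,m)\times[0,n)$. Its columns are combinations of the $R+m-1$ vectors $(a_{i+\tau}b_{j+\tau})_{i,j}$, so its rank is less than $m^2$ when $R\le m(m-1)$.

On unstructured tensors, its maximal rank is $m^2$. To see this, give each of the $2m-1$ cells with $\max(i,j)=m-1$ its own slice, containing a single 1 in that cell. The columns then include all unit vectors. A minor of polynomial size therefore separates this model from generic tensors up to about $n^2/4$ terms. Hardness thus depends on which factors are structured, and cannot be inferred from the unstructured problem.

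### 6.3 Blind identification of a FIR filter

Model (S) gives the third order cumulants, on a window of $n$ samples, of the output of a filter with $R$ taps driven by an i.i.d. input with unit third cumulant. For $n=R$, the formula of Giannakis [21] recovers the filter from $T_{0,j,R-1}=a_0a_ja_{R-1}$. Counting equations would allow windows as short as about $\sqrt{2R}$.

Under Hypothesis 5, Proposition 10 shows that for large $R$ and

$$\sqrt{3R}\le n\le R^{2/3-\varepsilon},$$

every finite algorithm of polynomial cost that is given these cumulants fails for almost all filters.

### 6.4 Concluding remarks

The lower bounds are conditional on Hypothesis 5. They concern finding any exact decomposition, so uniqueness is neither assumed nor proved. They do not cover methods that only converge to a solution, and statement (iii) does not cover runs whose root steps have a superpolynomial product of degrees. The exponent is sharp for $K=n^2$. For cubic tensors, the range between order $n$ and $n^{3/2}$ terms is not settled here.

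## References

[1] P. Comon, M. Sørensen, and E. Tsigaridas, "Decomposing tensors with structured matrix factors reduces to rank-1 approximations," Report I3S/RR-2009-11, 2009.

[2] A. Kibangou and G. Favier, "Non iterative solution for Parafac with a Toeplitz factor," in *Eusipco*, 2009.

[3] M. Sørensen and P. Comon, "Tensor decompositions with banded matrix factors," *Linear Algebra Appl.*, vol. 438, 2013.

[4] J. H. de M. Goulart, M. Boizard, R. Boyer, G. Favier, and P. Comon, "Tensor CP decomposition with structured factor matrices: algorithms and performance," *IEEE J. Sel. Topics Signal Proc.*, vol. 10, 2016.

[5] F. Van Eeghem, M. Sørensen, and L. De Lathauwer, "Tensor decompositions with several block-Hankel factors and application in blind system identification," *IEEE Trans. Signal Proc.*, vol. 65, 2017.

[6] J. Håstad, "Tensor rank is NP-complete," *J. Algorithms*, vol. 11, 1990.

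[7] K. Efremenko, A. Garg, R. Oliveira, and A. Wigderson, "Barriers for rank methods in arithmetic complexity," arXiv:1710.09502.

[8] P. K. Kothari, A. Moitra, and A. S. Wein, "Overcomplete tensor decomposition via Koszul-Young flattenings," arXiv:2411.14344.

[9] A. S. Wein, "Average-case complexity of tensor decomposition for low-degree polynomials," arXiv:2211.05274.

[10] A. Razborov and S. Rudich, "Natural proofs," *J. Comput. Syst. Sci.*, vol. 55, 1997.

[11] M. Forbes, A. Shpilka, and B. L. Volk, "Succinct hitting sets and barriers to proving lower bounds for algebraic circuits," *Theory of Computing*, vol. 14, 2018.

[12] J. Grochow, M. Kumar, M. Saks, and S. Saraf, "Towards an algebraic natural proofs barrier via polynomial identity testing," arXiv:1701.01717.

[13] V. Vaikuntanathan and O. Zamir, "Improving algorithmic efficiency using cryptography," preprint, 2025.

[14] M. Braverman and S. Newman, "Practical secure delegated linear algebra with trapdoored matrices," preprint, 2025.

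[15] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Nat. Acad. Sci.*, vol. 32, 1946.

[16] N. Alon, A. Moitra, and B. Sudakov, "Nearly complete graphs decomposable into large induced matchings and their applications," in *STOC*, 2012.

[17] S. Behnezhad and A. Ghafari, "Fully dynamic matching and ordered Ruzsa-Szemerédi graphs," in *FOCS*, 2024.

[18] E. Boyle, G. Couteau, N. Gilboa, Y. Ishai, L. Kohl, and P. Scholl, "Efficient pseudorandom correlation generators from Ring-LPN," in *Crypto*, 2020; ePrint 2022/1035.

[19] S. J. Berkowitz, "On computing the determinant in small parallel time using a small number of processors," *Inform. Process. Lett.*, vol. 18, 1984.

[20] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *J. ACM*, vol. 27, 1980.

[21] G. B. Giannakis, "Cumulants: a powerful tool in signal processing," *Proc. IEEE*, vol. 75, 1987.
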